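# Learning most couplings of a quantum Ising model from classical readout of any low-energy state

Claude

*Autonomous unpublished manuscript*

**One Sentence Summary:** On any bounded-degree graph, bit strings read out from a state of small residual energy reveal most couplings of a transverse-field Ising model.

A quantum annealer is measured in a single basis, and its output need not follow a classical Boltzmann law. We study the inverse Ising problem for such data. The model has a uniform transverse field, an unknown graph of bounded degree, and bounded couplings and fields of arbitrary signs. The only assumption on the measured state is that its energy exceeds the ground energy by $\Delta$ per spin. For any fixed accuracy and any fixed $\epsilon>0$, we give a polynomial-time algorithm that uses $O(\ln N)$ readouts. It recovers the couplings, in units of the transverse field, at all but an $O(\Delta+\epsilon)$ fraction of the $N$ spins. The dependence on $\Delta$ and on $N$ is optimal. The proof rests on a locality theorem: averaged over sites, the readout of every such state is Markov at bounded range up to an error $\Delta+\epsilon$. This holds on expanders and requires no spectral gap or decay of correlations. On general graphs the range we obtain, and with it the constants and the degree of the polynomial, grows extremely fast as $\epsilon\to0$.

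## Introduction

The transverse-field Ising model is the Hamiltonian that quantum annealers are built to realize. On a graph $G=(V,E)$ with $V=\{1,\dots,N\}$, and in units of the transverse field, it reads

$$
\mathcal H=U(Z)-\sum_{i\in V}X_i,\qquad U(\sigma)=-\sum_{(i,j)\in E}J^*_{ij}\sigma_i\sigma_j-\sum_{i\in V}h^*_i\sigma_i, \tag{1}
$$

where $X_i,Y_i,Z_i$ are Pauli matrices. Throughout, degrees are at most $d$, and $|h_i^*|+\sum_j|J_{ij}^*|\le\gamma$ for some $\gamma\ge1$. Let $E_0$ be the ground energy. A state $\rho$ has *residual energy*

$$
\Delta=(\operatorname{Tr}\rho\mathcal H-E_0)/N,
$$

and its *readout* is the distribution $P(\sigma)=\langle\sigma|\rho|\sigma\rangle$ on $\{-1,+1\}^N$. Our problem is to reconstruct $G$, $J^*$ and $h^*$ from $M$ independent samples of $P$.

For classical Boltzmann distributions, reconstruction takes polynomial time and $O(\ln N)$ samples [1–4]. Lokhov, Vuffray, Misra and Chertkov [1] applied their Interaction Screening method to a D-Wave annealer, treating its output as a classical Ising model at an effective temperature. They cautioned that the graph of this effective model might differ from the programmed one. If the dynamics freezes while the transverse field is still appreciable [5], a difference is to be expected. For example, consider three spins in a chain with weak coupling $J$ and no longitudinal fields. The ground-state readout has an apparent coupling $J^2/8+o(J^2)$ between the two ends.

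Quantum Hamiltonians can be learned from Gibbs states [6–8] and from thermal metastable states [9–11]. These algorithms measure non-commuting observables, and their cost grows at least exponentially with the inverse temperature. Methods for eigenstates [12, 13] also need several measurement bases.

When the transverse field is known, the correlations of the $Z_i$ in an equilibrium state determine the couplings, by the Hohenberg–Kohn and maximum-entropy arguments [14, 6]. Matching these correlations, however, involves the free energy of a frustrated system, which is NP-hard to approximate in general. Fitting classical models to the readout of a positive wavefunction works well numerically [15, 16]. This raises the question of whether such a wavefunction has a local classical description, which Hastings has studied [17]. We know of no efficient algorithm with a guarantee for frustrated models on general graphs in the single-basis setting, even for exact ground states.

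Here we give one. We first observe that the minimum value of the Interaction Screening objective is a transverse magnetization. We then prove that at low energy this minimum is nearly attained by local functions, on average over sites. Finally, we substitute these functions for the measurements that the device cannot make.

## Results

### Interaction screening and the transverse magnetization

Write $\sigma^i$ for $\sigma$ with spin $i$ flipped, $\langle\cdot\rangle_P$ for an expectation, and $P_A$ for the marginal on $A\subseteq V$. For $i\in A$ define the overlap

$$
T_i^A(P)=\sum_{\sigma_A}\sqrt{P_A(\sigma_A)P_A(\sigma_A^i)},\qquad T_i=T_i^V .
$$

By Cauchy–Schwarz, $T_i^A$ decreases as $A$ grows, and $\operatorname{Tr}\rho X_i\le T_i(P)$. The trial state $\psi=\sqrt P$ has $\langle\psi|X_i|\psi\rangle=T_i(P)$. Hence

$$
E_0\le\langle U\rangle_P-\sum_iT_i(P)\le E_0+\Delta N, \tag{2}
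$$

where the first inequality holds for every distribution $P$.

Call a positive function $f$ a *screening factor at $i$* if $f(\sigma^i)=1/f(\sigma)$. Equivalently, $f=\exp(-\sigma_ig)$ with $g$ independent of $\sigma_i$. The objective of [1, 2] is the average of $f$ for affine $g$. If $g$ may be any function of the spins in $A\setminus\{i\}$, then

$$
\inf_g\ \langle e^{-\sigma_ig}\rangle_P=T_i^A(P). \tag{3}
$$

This is an instance of the Donsker–Varadhan formula [18], derived in Materials and Methods.

### A locality theorem

Let $B_R(i)$ be the ball of radius $R$ around $i$ in $G$. The local overlap $T_i^{B_R(i)}$ is easy to estimate, but it can be far from $T_i$. For the uniform distribution on a typical linear code of rate $1/2$, every small ball looks uniform while each bit is determined by the others. The two overlaps are then $1$ and $0$. Nevertheless, local overlaps satisfy the variational principle up to a small error per spin.

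**Theorem 1.** *For every $d$, $\gamma$ and $\epsilon\in(0,1)$ there is a radius $R=R(d,\gamma,\epsilon)$ such that, for every model (1) of any size and every distribution $P$,*

$$
\langle U\rangle_P-\sum_iT_i^{B_R(i)}(P)\ge E_0-\epsilon N. \tag{4}
$$

Let $p_i$ be the conditional probability that $\sigma_i=+1$ given all other spins. Let $\bar p_i$ be the same probability given only the other spins of $B_R(i)$.

**Corollary 2.** *The readout $P$ of any state $\rho$ with residual energy $\Delta$ satisfies*

$$
\frac1N\sum_i\Big|T_i^{B_R(i)}(P)-\operatorname{Tr}\rho X_i\Big|\le\Delta+\epsilon,\qquad
\frac1N\sum_i\big\langle(p_i-\bar p_i)^2\big\rangle_P\le\frac{\Delta+\epsilon}2 .
$$

Thus a low-energy readout is approximately a Markov random field at most sites. Its local screening objective estimates an observable that was never measured.

### Learning structure and parameters

Put $K=(d+1)^R$, which bounds the size of a ball, and $L=3\gamma$. We introduce an index $0$, with $\sigma_0=1$ and $J_{i0}=h_i$. The local field is then $m_i(J)=\sum_{k\ne i}J_{ik}\sigma_k$, where $k$ ranges over $\{0,\dots,N\}$. We split the samples into two halves, with empirical averages $\langle\cdot\rangle_1$ and $\langle\cdot\rangle_2$. The algorithm has three steps.

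**Screening.** For each $i$, minimize $\langle f\rangle_1$ over screening factors at $i$ that take values in $[1/L,L]$ and depend on at most $K$ spins. Call the minimizer $\hat r_i$, and set $\hat r_0=0$. For a given set of spins, the minimizer is the square root of a ratio of empirical frequencies, clipped to $[1/L,L]$.

**Couplings.** For $i\in V$ and $k\ne i$, form the residuals

$$
\hat e_{ik}(J)=\big\langle\,\hat r_i\,m_i(J)\,\sigma_k-\sigma_i\sigma_k+\hat r_i\hat r_k\,\sigma_i\sigma_k\,\big\rangle_2 , \tag{5}
$$

which are affine in $J$. They are the stationarity constraints of [12], with each spin flip replaced by a screening factor. Let $(\hat J,\hat x)$ solve the convex quadratic program

$$
\min\sum_{i\in V}x_i^2\quad\text{subject to}\quad|\hat e_{ik}(J)|\le x_i+x_k,\qquad\sum_{k\ne i}|J_{ik}|\le\gamma, \tag{6}
$$

with $J_{ij}=J_{ji}$ on $V$, $x_i\ge0$ and $x_0=0$. The slack variables keep a few badly screened spins from spoiling the other estimates.

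**Fields.** For each $i$, keep the $d$ couplings of largest magnitude in row $i$ of $\hat J$. Choose $\hat h_i$ so that $\hat e_{i0}$ vanishes for this truncated row.

**Theorem 3.** *Let $N\ge2$, let $\epsilon,\delta\in(0,1)$, and let $\rho$ be any state with residual energy $\Delta$ for a model (1). There is an absolute constant $C$ such that, given*

$$
M\ge C\gamma^6\epsilon^{-2}\big(2^K+K\ln(N/\delta)\big)
$$

*independent readouts, with probability at least $1-\delta$,*

$$
\frac1N\sum_{i\in V}\max_{j\in V\setminus\{i\}}|\hat J_{ij}-J_{ij}^*|^4\le C\gamma^{11}(\Delta+\epsilon). \tag{7}
$$

*On the same event, for every $\alpha\in(0,1]$, all but $C\gamma^{11}\alpha^{-4}(\Delta+\epsilon)N$ spins $i$ satisfy*

$$
\max_{j\in V\setminus\{i\}}|\hat J_{ij}-J_{ij}^*|<\alpha/2,\qquad|\hat h_i-h_i^*|\le2d\alpha .
$$

*The algorithm needs $d$, $\gamma$ and $\epsilon$, but neither $G$ nor $\Delta$. It runs in time $N^K\operatorname{poly}(N,M)$.*

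If all nonzero couplings have magnitude at least $\alpha$, thresholding at $\alpha/2$ gives the exact neighborhood of each of these spins. If a hardware graph of degree at most $d$ containing $G$ is known, one can screen over its balls, and the factor $N^K$ disappears.

Neither the exceptional spins nor the logarithm can be avoided.

**Proposition 4.** *Let $\alpha\in(0,1]$ and let $N$ be divisible by $4$. The following statements hold already for $d=\gamma=1$.*

*(a) For every $\Delta$, every $M$ and every estimator, there are a model and a state of residual energy at most $\Delta$ for which, with probability at least $1/2$, at least $\lfloor N\min(4\Delta/\alpha^2,1/2)\rfloor$ spins have a coupling error of $\alpha/2$ or more.*

*(b) An estimator that, for every model, finds the neighborhoods of half the spins from ground-state readouts with probability at least $1/2$ needs $M=\Omega(\ln N)$.*

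## Discussion

Theorem 3 replaces the hypothesis of a Boltzmann law by a bound on the energy, which is the quantity an annealer tries to make small. The state need not be thermal, stationary or close to the ground state. Several imperfections enter only through $\Delta$:

- A Gibbs state at an unknown inverse temperature $\beta$ has $\Delta\le(\ln2)/\beta$.
- Independent readout errors of probability $p$ add at most $2\gamma p$.
- Independent run-to-run fluctuations of the Hamiltonian, of operator norm at most $\nu N$, add at most $2\nu$.

For a real device, one must also assume that the final ramp of the transverse field preserves the populations of $\rho$.

Theorem 1 also gives classical certificates for quantum energies. Fix $d$, $\gamma$ and $\epsilon$. Then distinguishing $E_0\le aN$ from $E_0>(a+3\epsilon)N$ is in NP. The witness is a list of $O(\ln N)$ configurations, and the verifier evaluates the left side of (4) on their empirical distribution. Soundness is Theorem 1. For completeness, take ground-state readouts whose ball marginals are all accurate, and use (2). Aharonov and Grilo [19] proved a containment of this type for uniform stoquastic Hamiltonians that are frustration-free in the positive case. Here frustration is unrestricted, but the off-diagonal part is a transverse field.

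The main limitation is the size of $R$. Our bound on general graphs is an iterated tower of exponentials, so Theorem 3 shows that efficient learning is possible but gives no practical sample size.

Lattices are simpler. Suppose $V$ splits into blocks of at most $K$ spins, and the couplings between blocks have total magnitude at most $\epsilon N/2$. Applying the first inequality of (2) to the product of the block marginals proves (4) with blocks in place of balls. The proof of Theorem 3 uses nothing else about the balls. Hence $K=O((\gamma/\epsilon)^D)$ suffices for finite-range lattices in dimension $D$, including the Chimera graph. Expanders have no such splitting, and that is the difficulty Theorem 1 resolves.

We do not prove recovery of every coupling from an exact ground state. We also do not remove the error floor at a fixed positive temperature. Both questions remain open for general frustrated models, as does the true growth of $R$.

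## Materials and Methods

### The screening identity

Let $\psi=\sqrt P$ and let $f$ be a screening factor at $i$. Since $\sum_\sigma P(\sigma^i)/f(\sigma)=\langle f\rangle_P$, expanding the square gives

$$
\langle f\rangle_P-T_i(P)=\frac12\sum_\sigma\frac{\big(f(\sigma)\psi(\sigma)-\psi(\sigma^i)\big)^2}{f(\sigma)} . \tag{8}
$$

To obtain (3), apply (8) to $P_A$ with $f=\sqrt{P_A(\sigma_A^i)/P_A(\sigma_A)}$, passing to a limit if some probabilities vanish.

### Ground-state ratios

By the Perron–Frobenius theorem, the ground state $\psi_0$ is strictly positive. The ratios $r_i^0(\sigma)=\psi_0(\sigma^i)/\psi_0(\sigma)$ are screening factors, and

$$
U(\sigma)-\sum_kr_k^0(\sigma)=E_0,\qquad 1/L\le r_i^0\le L. \tag{9}
$$

The first statement is the eigenvalue equation. The second follows from a maximum principle, in the spirit of Harnack inequalities on Abelian Cayley graphs [20].

Let $r_i^0$ attain its maximum $\mu\ge1$ at $\sigma$. For $k\ne i$, the inequality $r_i^0(\sigma^k)\le r_i^0(\sigma)$ is equivalent to $r_k^0(\sigma^i)\le r_k^0(\sigma)$. Subtracting the eigenvalue equations at $\sigma^i$ and $\sigma$ gives

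$$
-2\gamma\le U(\sigma^i)-U(\sigma)\le1/\mu-\mu .
$$

Thus $\mu\le2\gamma+1\le L$.

### Proof of Corollary 2

We have $\operatorname{Tr}\rho X_i\le T_i\le T_i^{B_R(i)}$. By (4), $\sum_iT_i^{B_R(i)}\le\sum_i\operatorname{Tr}\rho X_i+(\Delta+\epsilon)N$, which proves the first claim.

Next, $T_i=\langle2\sqrt{p_i(1-p_i)}\rangle_P$, and $T_i^{B_R(i)}$ is the same expression in $\bar p_i$. The function $2\sqrt{p(1-p)}+2p^2$ is concave, and $\bar p_i$ is a conditional expectation of $p_i$. Jensen's inequality gives $T_i^{B_R(i)}-T_i\ge2\langle(p_i-\bar p_i)^2\rangle_P$. ∎

### Proof of Proposition 4

Take all longitudinal fields to be zero.

(a) Let $n=\lfloor N\min(4\Delta/\alpha^2,1/2)\rfloor$. Compare the model with no edges to a model with $n$ disjoint edges of strength $\alpha$. The state $|+\rangle^{\otimes N}$ is the ground state of the first. In the second, its excess energy is $n(\sqrt{4+\alpha^2}-2)\le\Delta N$. So the same data are admissible for both models. Any output has error at least $\alpha/2$ at each of the $2n$ matched spins for one model or the other. It therefore errs on at least $n$ spins for one of the models, and one of these two events has probability at least $1/2$.

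(b) Let $G$ be a uniformly random perfect matching with unit couplings, and condition on the estimator's internal randomness. A fixed output proposes at most $N$ spin–partner pairs, and success requires $N/4$ distinct correct ones. This has probability at most $2^N(2/N)^{N/4}$. There are only $2^{MN}$ data sets, so $2^{MN+N}(2/N)^{N/4}\ge1/2$. ∎

## Supplementary Text

Section S1 proves a version of Theorem 1 in which overlaps are replaced by relative entropies. Section S2 deduces Theorem 1, and Section S3 proves Theorem 3. We write $\nabla_jf(\sigma)=f(\sigma^j)-f(\sigma)$.

### S1. Locality of entropy production

For a distribution $Q$ and $j\in A$, let

$$
I_j^A(Q)=\sum_{\sigma_A}Q_A(\sigma_A)\ln\frac{Q_A(\sigma_A)}{Q_A(\sigma_A^j)}\in[0,\infty].
$$

This is the relative entropy between $Q_A$ and its image under a flip of $j$. It is convex and lower semicontinuous in $Q$, and it increases with $A$. Put $I^R=\sum_jI_j^{B_R(j)}$ and $I=\sum_jI_j^V$.

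**Lemma S1.** *Given integers $d,\ell\ge1$ and reals $\Lambda\ge1$, $\epsilon>0$, there is $R_*=R_*(d,\ell,\Lambda,\epsilon)\ge\ell$ with the following property. Let $G$ have degrees at most $d$. Let $W$ be a function such that each $\nabla_jW$ depends only on the spins in $B_\ell(j)$ and satisfies $|\nabla_jW|\le\Lambda$. Then*

$$
\min_Q\big[\langle W\rangle_Q+I(Q)\big]\le\min_Q\big[\langle W\rangle_Q+I^{R_*}(Q)\big]+\epsilon N .
$$

The idea is to minimize a local functional with a small reward for entropy. We perturb the minimizer by adding noise, and also by removing noise with a local rule. Together, the two perturbations barely increase the local terms. They raise the entropy at rate at least $I-I^R$, so this difference must be small. The ingredients are entropy dissipation [21], time reversal of a noise process [22], and the pigeonhole choice of scale used in regularity lemmas [23].

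**Noise.** Let $Q_s$ be the law of the coordinatewise product $\sigma\xi$. Here $\sigma\sim Q$, and the $\xi_j$ are independent signs with $\Pr(\xi_j=-1)=(1-e^{-2s})/2\le s$. With $\mathsf S$ the Shannon entropy, for $s>0$,

$$
\frac d{ds}\langle f\rangle_{Q_s}=\sum_j\langle\nabla_jf\rangle_{Q_s},\qquad\frac d{ds}\mathsf S(Q_s)=I(Q_s).
$$

A single flip changes any marginal probability of $Q_s$ by a factor of at most $\coth s$. Noise also commutes with flips. Together with data processing, this gives

$$
I_j^A(Q_s)\le\min\{I_j^A(Q),\ \ln\coth s\}. \tag{S1}
$$

**Parameters.** Set $\lambda=\epsilon/2$. Choose $\tau\in(0,1/4]$ so small that

$$
5\Lambda\tau+\frac{5\tau+\theta}{\lambda}\le\frac\epsilon2,\qquad\text{where }\ \theta=2\Lambda\sqrt{2(\Lambda+2)(d+1)^\ell\,\tau}. \tag{S2}
$$

Put $\eta=\tau^2$, $\tau_0=\eta/\Lambda$, $\bar c=\coth\tau_0$ and $t_*=\bar c(\Lambda+1)/\eta$. Define

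$$
F_R(Q)=\langle W\rangle_Q+I^R(Q)-\lambda\mathsf S(Q),\qquad F_R^{\min}=\min_QF_R(Q).
$$

The facts about noise give

$$
F_R(Q_s)\le F_R(Q)+\Lambda sN. \tag{S3}
$$

The numbers $F_R^{\min}$ increase with $R$. Any two of them differ by at most $(\Lambda+1)N$: apply noise for time $1$ to a minimizer, and use $\ln\coth1<1$.

**Random neighborhoods.** Given $R$ and $i$, grow a random set from $B_{2R}(i)$ as follows. Each element $j$ of the current set $A$, at rate one, replaces $A$ by $A\cup B_R(j)$. Stop at an independent exponential time of mean $t_*$, and let $\pi_i$ be the law of the final set. For any real function $\Phi$ on sets, the resolvent identity for this finite Markov chain reads

$$
\mathbb E_{\pi_i}\sum_{j\in A}\big[\Phi(A\cup B_R(j))-\Phi(A)\big]=\frac{\mathbb E_{\pi_i}\Phi(A)-\Phi(B_{2R}(i))}{t_*}. \tag{S4}
$$

With $b=(d+1)^R$, the expected size of the set at time $t$ is at most $b^2e^{bt}$. The set is connected and contains $i$, so for every $t$,

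$$
\pi_i\big(A\not\subseteq B_{R'}(i)\big)\le e^{-t/t_*}+b^2e^{bt}/R'.
$$

Choose $R'\ge2R$ so that this probability is at most $\eta/\ln\bar c$. The choice depends only on $R$ and the parameters.

Let $I^\pi=\sum_i\mathbb E_{\pi_i}I_i^A$, and define $F_\pi$ like $F_R$, with $I^\pi$ in place of $I^R$. Then $F_R\le F_\pi$. If $Q'$ minimizes $F_{R'}$, then (S1) and (S3) give

$$
\min F_\pi\le F_\pi(Q'_{\tau_0})\le F_{R'}(Q'_{\tau_0})+\eta N\le F_{R'}^{\min}+2\eta N. \tag{S5}
$$

**Choice of scale.** Starting from $\ell$, iterate the map $R\mapsto R'$ a total of $\lceil(\Lambda+1)/\eta\rceil$ times, and let $R_*$ be the last value. At some step, $F_{R'}^{\min}\le F_R^{\min}+\eta N$. Fix this $R$, and let $Q$ minimize the corresponding $F_\pi$. By (S5),

$$
F_R(Q)\le F_R^{\min}+3\eta N. \tag{S6}
$$

The inequality $F_\pi(Q)\le F_\pi(Q_1)$ also gives

$$
I^\pi(Q)\le(\Lambda+1)N. \tag{S7}
$$

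The minimizer $Q$ has full support. Otherwise, mixing in the uniform law with weight $t$ would raise the entropy by order $t\ln(1/t)$, while the other terms, being convex, would rise by at most $O(t)$. Hence $F_\pi$ is differentiable at $Q$, and its derivative vanishes in every direction that preserves total mass.

**Adding noise.** By (S3) and (S6), $F_R(Q_{\tau_0})\le F_R^{\min}+4\eta N$. Also $F_R(Q_{\tau_0+\tau})\ge F_R^{\min}$. So there is $s\in[\tau_0,2\tau]$ at which $\frac d{ds}F_R(Q_s)\ge-4\tau N$. Fix this $s$.

For each $j$, let $q$ be the marginal of $Q_s$ on $B_R(j)$, and set

$$
u_j(\sigma)=\frac{q(\sigma^j)}{q(\sigma)}\le\bar c,\qquad u_j^i(\sigma)=u_j(\sigma^i).
$$

For any function $f$ of the spins in $B_R(j)$,

$$
\langle u_jf\rangle_{Q_s}=\langle f(\sigma^j)\rangle_{Q_s}. \tag{S8}
$$

In particular $\langle u_j\rangle_{Q_s}=1$, $\langle u_j^2\rangle_{Q_s}=\langle1/u_j\rangle_{Q_s}$, and $\langle u_j\ln u_j\rangle_{Q_s}=I_j^{B_R(j)}(Q_s)$.

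Let $\phi(x,y)=x\ln(x/y)-x+y$, which is nonnegative and jointly convex. The derivative of $I_j^{B_R(j)}$ with respect to $q(\sigma)$ is $1-u_j-\ln u_j$. A flip of $j$ inverts both $u_j$ and $u_j^i$, so (S8) gives

$$
-\frac d{ds}I_j^{B_R(j)}(Q_s)=\sum_{i\in B_R(j)}\Big\langle\ln\frac{u_j^i}{u_j}+u_j^i-u_j\Big\rangle_{Q_s}=\sum_{i\in B_R(j)}\langle\phi(u_j,u_j^i)\rangle_{Q_s}=:\mathcal D_j .
$$

With $\mathcal D=\sum_j\mathcal D_j$ and $v=\sum_j\langle\nabla_jW\rangle_{Q_s}$, the choice of $s$ says that

$$
v-\mathcal D-\lambda I(Q_s)\ge-4\tau N. \tag{S9}
$$

It follows that $\mathcal D\le(\Lambda+1)N$. The term $i=j$ of $\mathcal D_j$ equals $\langle2u_j\ln u_j-u_j+1/u_j\rangle_{Q_s}$, which is at least $\langle u_j^2\rangle_{Q_s}-1$. Therefore

$$
\sum_j\langle u_j^2\rangle_{Q_s}\le(\Lambda+2)N. \tag{S10}
$$

**Removing noise.** We now perturb $Q$ itself by flipping each spin $j$ at rate

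$$
c_j(\sigma)=\mathbb E_\xi\,u_j(\sigma\xi)\le\bar c,
$$

where $\xi$ is the noise at time $s$. This rate depends only on the spins in $B_R(j)$. Dots denote derivatives along this perturbation at $Q$. Below, $\sigma\sim Q$ and $y=\sigma\xi\sim Q_s$. We bound the three terms of $\dot F_\pi$ in turn.

*The potential.* Its derivative is $\sum_j\mathbb E[u_j(y)\nabla_jW(\sigma)]$. Since $R\ge\ell$ and $\nabla_jW$ changes sign under a flip of $j$, (S8) gives $\sum_j\mathbb E[u_j(y)\nabla_jW(y)]=-v$. The values $\nabla_jW(\sigma)$ and $\nabla_jW(y)$ differ with probability at most $2\tau(d+1)^\ell$, and by at most $2\Lambda$. Cauchy–Schwarz and (S10) give

$$
\dot{\langle W\rangle}\le-v+\theta N. \tag{S11}
$$

*The entropy.* For $u,z>0$, the bound $\ln(uz)\ge1-1/(uz)$ gives $u\ln z\ge u-1/z-u\ln u$. Take $u=u_j(y)$ and $z=Q(\sigma)/Q(\sigma^j)$. Both $u$ and $1/z$ have mean one, so

$$
\dot{\mathsf S}=\sum_j\mathbb E\Big[u_j(y)\ln\frac{Q(\sigma)}{Q(\sigma^j)}\Big]\ge-I^R(Q_s). \tag{S12}
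$$

*The term $I^\pi$.* Fix $i$ and a set $A\supseteq B_{2R}(i)$. The derivative of $I_i^A$ is a sum of contributions from the individual spins $j$. Spins outside $A$ contribute nothing.

Suppose $j\in B_R(i)$, which includes the case $j=i$. Then $c_j$ is a function of $\sigma_A$. When $Q_A$ is updated by flipping $j$ with probability $tc_j(\sigma)$, its image under the flip of $i$ is updated with probability $tc_j(\sigma^i)$. By the chain rule and data processing, the relative entropy of the two laws rises by at most the mean relative entropy of these two coins. Dividing by $t$ and letting $t\to0$ bounds the contribution by

$$
\langle\phi(c_j(\sigma),c_j(\sigma^i))\rangle_Q\le\langle\phi(u_j,u_j^i)\rangle_{Q_s},
$$

where the inequality is Jensen's. Summed over all such pairs $(i,j)$, the right side is exactly $\mathcal D$.

Suppose instead that $j\in A\setminus B_R(i)$. Let $\mathsf K_j$ be the kernel that flips $j$ with probability $c_j/\bar c$. The direction of the perturbation is $\bar c(Q\mathsf K_j-Q)$. The kernel acts within $A\cup B_R(j)$, and it commutes with the flip of $i$ because $i\notin B_R(j)$. By convexity and then data processing, the contribution is at most

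$$
\bar c\,\big[I_i^A(Q\mathsf K_j)-I_i^A(Q)\big]\le\bar c\,\big[I_i^{A\cup B_R(j)}(Q)-I_i^A(Q)\big].
$$

By (S4) and (S7), these contributions total at most $\bar c\,I^\pi(Q)/t_*\le\eta N$. Hence

$$
\dot I^\pi\le\mathcal D+\eta N. \tag{S13}
$$

**Conclusion.** Since $\dot F_\pi=0$, inequalities (S11)–(S13) give

$$
-v+\mathcal D+\lambda I^R(Q_s)\ge-(\theta+\eta)N.
$$

Adding (S9) cancels both $v$ and $\mathcal D$, leaving

$$
I(Q_s)-I^R(Q_s)\le\lambda^{-1}(5\tau+\theta)N .
$$

By (S3) and (S6), $F_R(Q_s)\le F_R^{\min}+5\Lambda\tau N$. Using $\mathsf S\le N$ and (S2), we obtain

$$
\langle W\rangle_{Q_s}+I(Q_s)\le F_R^{\min}+\epsilon N .
$$

Finally, $F_R^{\min}\le\min[\langle W\rangle+I^{R_*}]$, because $\mathsf S\ge0$ and $R\le R_*$. ∎

### S2. Proof of Theorem 1

Put $s=\epsilon/(4\gamma)$, $\bar u=\coth s$, $\kappa=\sqrt{\bar u}/2$ and $\epsilon'=\epsilon/(4\kappa)$. Let $P'=P_s$. Since $|\nabla_jU|\le2\gamma$, and noise can only increase overlaps,

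$$
\langle U\rangle_{P'}\le\langle U\rangle_P+\epsilon N/2,\qquad T_i^A(P')\ge T_i^A(P). \tag{S14}
$$

Fix a radius $\ell\ge1$. With $B=B_\ell(i)$, let $u_i(\sigma)=P'_B(\sigma^i)/P'_B(\sigma)\le\bar u$, and define

$$
W=\frac1\kappa\Big(U-\sum_i\sqrt{u_i}\Big)+\sum_i(u_i-1+\ln u_i).
$$

Each $\nabla_jW$ depends only on the spins in $B_{2\ell}(j)$. It is bounded by a number $\Lambda_\ell\ge1$ that depends only on $\ell,d,\gamma,\epsilon$.

Let $Q$ be any distribution with $I(Q)<\infty$. Apply (8) to $Q$ and the screening factor $\sqrt{u_i}$, and use $(\sqrt x-\sqrt y)^2\le\phi(x,y)$:

$$
\begin{aligned}
\langle\sqrt{u_i}\rangle_Q-T_i(Q)&=\frac12\sum_\sigma\sqrt{u_i(\sigma)}\,\Big(\sqrt{Q(\sigma)}-\sqrt{Q(\sigma^i)/u_i(\sigma)}\Big)^2\\
&\le\kappa\sum_\sigma\phi\big(Q(\sigma),\,Q(\sigma^i)/u_i(\sigma)\big)\\
&=\kappa\big[I_i^V(Q)+\langle u_i-1+\ln u_i\rangle_Q\big].
\end{aligned}
$$

Summing over $i$ and using (2) gives $E_0\le\kappa[\langle W\rangle_Q+I(Q)]$.

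Now apply Lemma S1 with $\ell^+=R_*(d,2\ell,\Lambda_\ell,\epsilon')$, and evaluate its right side at $P'$. We have $\langle\sqrt{u_i}\rangle_{P'}=T_i^{B_\ell(i)}(P')$ and $\langle u_i-1+\ln u_i\rangle_{P'}=-I_i^{B_\ell(i)}(P')$. Hence

$$
E_0\le\langle U\rangle_{P'}-\sum_iT_i^{B_\ell(i)}(P')+\kappa\big[I^{\ell^+}(P')-I^\ell(P')+\epsilon'N\big]. \tag{S15}
$$

Starting from $\ell=1$, iterate $\ell\mapsto\ell^+$ a total of $\lceil(\ln\bar u)/\epsilon'\rceil$ times. Let $R$ be the last value, which depends only on $d,\gamma,\epsilon$. By (S1), $0\le I^\ell(P')\le N\ln\bar u$ for all $\ell$. So at some step $I^{\ell^+}(P')-I^\ell(P')\le\epsilon'N$, and there the last term of (S15) is at most $\epsilon N/2$. Combining this with (S14) and $T_i^{B_\ell(i)}\ge T_i^{B_R(i)}$ proves (4). ∎

### S3. Analysis of the estimator

In this section $\psi=\sqrt P$ and $\Delta_\epsilon=\Delta+\epsilon$. The letter $C$ denotes absolute constants.

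**The screening factors reproduce spin flips.** Let $f$ be a screening factor at $i$ that depends only on $B_R(i)$, and let $f^c$ be its clipping to $[1/L,L]$. Then $f^c$ is also a screening factor. By (9), $f^c(\sigma)$ lies between $f(\sigma)$ and $r_i^0(\sigma)$. Each summand of (8) is a nonnegative convex function of $f(\sigma)$, so

$$
\langle f^c\rangle_P-T_i\le\big(\langle f\rangle_P-T_i\big)+\big(\langle r_i^0\rangle_P-T_i\big).
$$

Take the infimum over $f$ and sum over $i$. By (2), (3) and Theorem 1, the first terms total at most $(\Delta+\epsilon)N$. By (2) and (9), the second terms total $\langle U\rangle_P-E_0-\sum_iT_i\le\Delta N$.

There are at most $N^K2^{2^K}$ sign-valued functions of at most $K$ spins. Apply Hoeffding's inequality to each of them. With probability at least $1-\delta/2$, every empirical marginal of the first half on at most $K$ spins is then within $\epsilon/(2L)$ of the true marginal in $\ell_1$. On this event, $|\langle f\rangle_1-\langle f\rangle_P|\le\epsilon/2$ for every candidate $f$. Consequently

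$$
\sum_i(\langle\hat r_i\rangle_P-T_i)\le2\Delta_\epsilon N.
$$

Put $\zeta_i=\|X_i\psi-\hat r_i\psi\|_2$ and $\zeta_0=0$. Identity (8) now gives

$$
\sum_i\zeta_i^2\le4L\Delta_\epsilon N. \tag{S16}
$$

Condition on the first half of the samples. Let $e_{ik}(J)$ denote (5) with the true expectation in place of the empirical one. The residuals are combinations of $O(N^3)$ averages of functions bounded by $L^2$, with coefficients of total magnitude at most $\gamma+2$. By Hoeffding's inequality, with probability at least $1-\delta/2$,

$$
|\hat e_{ik}(J)-e_{ik}(J)|\le\sqrt\epsilon \tag{S17}
$$

for all $i,k$ and all $J$ whose rows have $\ell_1$ norm at most $\gamma$. From now on we work on both events.

**Low energy implies approximate stationarity.** Set $Z_0=1$ and $Y_0=0$, and regard $m_i(J^*)$ as a diagonal operator. The Pauli commutation relations give

$$
e_{ik}^\psi:=\tfrac12\langle\psi|\,\mathrm i[Y_iZ_k,\mathcal H]\,|\psi\rangle=\langle\psi|X_i\,m_i(J^*)Z_k-Z_iZ_k+Y_iY_k|\psi\rangle .
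$$

Let $\mathcal M$ be a family of pairs $(i,k)$ in which every spin of $V$ occurs at most twice. We claim that

$$
\sum_{(i,k)\in\mathcal M}(e_{ik}^\psi)^2\le128\gamma\Delta N. \tag{S18}
$$

Let $\mathcal B=\sum_{\mathcal M}t_{ik}Y_iZ_k$ with real coefficients. Call a pair *near* a spin if it contains that spin, or shares a spin with a pair that does. At most four pairs are near each spin, and each pair is near at most four spins.

For a single term $\mathsf h$ of $\mathcal H$, only the pairs near its support contribute to $[\mathcal B,[\mathcal B,\mathsf h]]$. There are at most eight of them, so this operator has norm at most $32\|\mathsf h\|\sum_{\text{near}}t_{ik}^2$. The terms of $\mathcal H$ that touch a given spin have total norm at most $2\gamma$. Hence $\|[\mathcal B,[\mathcal B,\mathcal H]]\|\le256\gamma\|t\|_2^2$. Taylor's formula and (2) give

$$
E_0\le\langle\psi|e^{\mathrm i\mathcal B}\mathcal He^{-\mathrm i\mathcal B}|\psi\rangle\le E_0+\Delta N+2\sum_{\mathcal M}t_{ik}e_{ik}^\psi+128\gamma\|t\|_2^2 .
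$$

The choice $t_{ik}=-e_{ik}^\psi/(128\gamma)$ proves (S18).

Egerváry's theorem [24] concerns a bipartite graph with nonnegative edge weights. It states that the maximum weight of a matching equals the minimum of $\sum_ia_i+\sum_kb_k$, taken over $a,b\ge0$ such that $a_i+b_k$ is at least the weight of each edge $(i,k)$. Apply it to two copies of $V$, with weights $(e_{ik}^\psi)^2$ for $i\neq k$. Every matching is a family covered by (S18), and so is $\{(i,0)\}_{i\in V}$. We obtain $a,b\ge0$ with

$$
|e_{ik}^\psi|\le\sqrt{a_i}+\sqrt{b_k}\quad(k\in V\setminus\{i\}),\qquad\sum_i\big[a_i+b_i+(e_{i0}^\psi)^2\big]\le256\gamma\Delta N. \tag{S19}
$$

**The true parameters are feasible.** For distinct $i,k\in V$,

$$
\langle\psi|Y_iY_k|\psi\rangle=\sum_\sigma\sigma_i\sigma_k\,\psi(\sigma^i)\psi(\sigma^k).
$$

Replacing $X_i\psi$ and $X_k\psi$ by $\hat r_i\psi$ and $\hat r_k\psi$ therefore turns $e_{ik}^\psi$ into $e_{ik}(J^*)$. By Cauchy–Schwarz, for all $k\ne i$ including $k=0$,

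$$
|e_{ik}(J^*)-e_{ik}^\psi|\le(\gamma+L)\zeta_i+\zeta_k .
$$

Set

$$
x_i^*=\sqrt{a_i}+\sqrt{b_i}+|e_{i0}^\psi|+4\gamma\zeta_i+\sqrt\epsilon .
$$

By (S17) and (S19), $(J^*,x^*)$ is feasible for (6). By (S16) and (S19),

$$
\|\hat x\|_2^2\le\|x^*\|_2^2\le C\gamma^3\Delta_\epsilon N. \tag{S20}
$$

**Error on the couplings.** Let $\Xi=\hat J-J^*$, whose rows have $\ell_1$ norm at most $2\gamma$. Put $w_i=\hat x_i+x_i^*+2\sqrt\epsilon$ and $w_0=0$. Subtracting the constraints for $\hat J$ and $J^*$ and using (S17) gives

$$
|\langle\hat r_i\,m_i(\Xi)\,\sigma_k\rangle_P|\le w_i+w_k.
$$

Multiply by $\Xi_{ik}$, sum over $k$, and use $\hat r_i\ge1/L$:

$$
\frac1L\langle m_i(\Xi)^2\rangle_P\le\sum_k|\Xi_{ik}|(w_i+w_k)=:\omega_i .
$$

The symmetric matrix $(|\Xi_{ik}|)_{i,k\in V}$ has operator norm at most $2\gamma$. Hence $\|\omega\|_2\le4\gamma\|w\|_2$, and (S20) gives $\|\omega\|_2^2\le C\gamma^5\Delta_\epsilon N$.

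For $k\in V\setminus\{i\}$, condition on all spins except $k$. The conditional variance of $m_i(\Xi)$ is $4p_k(1-p_k)\Xi_{ik}^2$. By Jensen's inequality,

$$
\langle m_i(\Xi)^2\rangle_P\ge T_k^2\,\Xi_{ik}^2 .
$$

Moreover, $T_k=\langle\psi|X_k|\psi\rangle\ge1/L-\zeta_k$. Call $k$ *bad* if $\zeta_k>1/(2L)$. By (S16), at most $16L^3\Delta_\epsilon N$ spins are bad.

If $k$ is not bad, the bounds above give $\Xi_{ik}^2\le4L^3\omega_i$. If $k$ is bad, symmetry gives $\sum_i\Xi_{ik}^4\le(2\gamma)^4$. Therefore

$$
\sum_i\max_{k\in V\setminus\{i\}}\Xi_{ik}^4\le16L^6\|\omega\|_2^2+16L^3(2\gamma)^4\Delta_\epsilon N\le C\gamma^{11}\Delta_\epsilon N,
$$

which is (7).

**Error on the fields.** Let $z_i=\max_{k\in V\setminus\{i\}}|\Xi_{ik}|$. Each coupling kept in row $i$ has error at most $z_i$. If a true edge is discarded, then some non-edge was kept, so the discarded edge has true strength at most $2z_i$. The truncated row thus has $\ell_1$ error at most $3dz_i$.

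We have $|\hat e_{i0}(J^*)|\le x_i^*$, $|\langle\hat r_i\sigma_k\rangle_2|\le\langle\hat r_i\rangle_2$ and $\langle\hat r_i\rangle_2\ge1/L$. The definition of $\hat h_i$ then gives

$$
|\hat h_i-h_i^*|\le Lx_i^*+3dz_i .
$$

By Markov's inequality, (7) and (S20), all but $C\gamma^{11}\alpha^{-4}\Delta_\epsilon N$ spins have both $z_i<\alpha/2$ and $Lx_i^*\le\alpha/2$. For these spins, $|\hat h_i-h_i^*|\le2d\alpha$.

Finally, the screening step examines at most $N^K$ sets for each spin, and (6) is a convex quadratic program of polynomial size. This gives the running time. ∎
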